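# A SHORT PROOF THAT TRAINING A 2-TOKEN ATTENTION IS NP-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The recent paper "Training a 2-token attention is NP-hard" proves that it is NP-hard to decide whether one softmax attention head can fit a dataset exactly, for all fixed key and value dimensions and sequences of at most two tokens. We give a simpler proof, by reduction from set splitting. The dataset has three kinds of samples. Soundness uses only that an attention output is an average of the token values, and completeness takes two substitutions into one formula. The same argument covers hardmax, Boolean inputs, approximate fitting, and causal attention.

## 1 INTRODUCTION

Blum and Rivest (1988) proved that training a 3-node neural network is NP-complete. Anonymous (2026) established a counterpart for the attention head (Vaswani et al., 2017): exact fitting is NP-hard even with scalar queries, keys, and values and at most two tokens per sample. That proof relies on the algebra of the exponential function. How much of this algebra does the hardness need?

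The original reduction starts from 1-in-3-SAT and forces the value of every literal to be exactly 2 or 3. It uses six groups of samples. Soundness derives product identities for exponentiated scores, solves a quadratic equation for each variable, and evaluates a nonlinear clause expression in four cases. Completeness checks four further cases. Hardmax receives a different reduction, and approximate fitting requires a perturbation analysis of the quadratic and of the clause products.

We do not force the values to be discrete. An attention output lies between the values of its two tokens, and this already lets a dataset impose the inequalities

$$|v_a|\ge 1 \qquad\text{and}\qquad |v_a+v_b+v_c|\le 2$$

on entries of the value map. Three numbers of magnitude at least 1 whose sum has magnitude at most 2 cannot all have the same sign. The signs therefore solve an instance of set splitting. Queries, keys, and exponentials play no part in this deduction. They appear only when we exhibit a fit for a yes-instance.

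Section 3 contains the whole proof of the main theorem of Anonymous (2026, Theorem 1), with input entries in $\{-1,0,1\}$ in place of $\{-2,-1,0,1\}$. Its only external ingredient is the NP-completeness of set splitting. Sections 4 and 5 are extensions and are not needed for that theorem.

### 1.1 RELATED WORK

The closest work is Anonymous (2026), which contains the only earlier proof of the theorem known to us. Hardness for hardmax, approximate fitting, and causal softmax attention is also due to that paper. We keep its notation and reuse several of its devices: fixing a value by a one-token sample, padding the parameters with zero rows, duplicating a token, and repeating samples clause by clause. Our element sample is adapted from its hardmax variable sample $[L_i,\bar L_i]\mapsto(1,0)$, which it uses to force exact Boolean values. What we add is the use of such a sample as an inequality, a clause sample giving the opposing inequality, and parameters that fit both exactly under softmax.

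Set splitting is the source problem of Blum and Rivest (1988), who also represent elements by basis vectors and sets by indicator vectors. The averaging property of attention and the expression of a two-way softmax through $\tanh$ are standard.

Other hardness results for attention concern different problems. Likhosherstov et al. (2023) choose inputs and weights together to approximate a target attention matrix. Ding et al. (2025) study parameter recovery for linear attention. Han et al. (2026) freeze the attention matrices of a transformer block and train its feed-forward layers. Ataei (2026) proves hardness of certification for a two-token head whose weights are fixed and whose inputs vary.

## 2 MODEL AND DECISION PROBLEMS

### 2.1 SINGLE-HEAD ATTENTION

An input is a matrix $X\in\mathbb R^{n\times p}$ with one token in each column. For parameters $\Theta=(W_{\mathrm Q},W_{\mathrm K},W_{\mathrm V})$, where $W_{\mathrm Q},W_{\mathrm K}\in\mathbb R^{d_{\mathrm K}\times n}$ and $W_{\mathrm V}\in\mathbb R^{d_{\mathrm V}\times n}$, the softmax head returns

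$$A_{\mathrm S}(X;\Theta)=W_{\mathrm V}X\ \mathrm{softmax}\big(X^\top W_{\mathrm Q}^\top W_{\mathrm K}X\big). \tag{1}$$

Softmax acts on each column $z$ by $\mathrm{softmax}(z)_i=e^{z_i}/\sum_l e^{z_l}$. The hardmax head $A_{\mathrm H}$ instead divides weight 1 equally among the largest entries of each column.

When $d_{\mathrm V}=1$, call $v(a)=W_{\mathrm V}a$ the *value* of the token $a$. The weights in a column are nonnegative and sum to 1. Hence both heads, at every key dimension, have the following property.

**Averaging.** *The output on $[a]$ is $v(a)$. Both outputs on $[a,b]$ lie in the closed interval with endpoints $v(a)$ and $v(b)$.*

### 2.2 EXACT-FIT PROBLEMS

**Problem** (SOFTMAX-EXACT-FIT).

**Input:** *Samples $(X_t,Y_t)$ for $t=1,\dots,N$, with $X_t\in\mathbb Q^{n\times p_t}$ and $Y_t\in\mathbb Q^{d_{\mathrm V}\times p_t}$.*

**Output:** *Whether some real $\Theta$ satisfies $A_{\mathrm S}(X_t;\Theta)=Y_t$ for all $t$.*

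HARDMAX-EXACT-FIT asks the same question for $A_{\mathrm H}$.

### 2.3 SOURCE PROBLEM: SET SPLITTING

**Problem** (3-SET-SPLITTING).

**Input:** *A list $\phi=(C_1,\dots,C_m)$ of three-element subsets of $\{1,\dots,d\}$.*

**Output:** *Whether $\phi$ is splittable, meaning that some coloring $x\in\{-1,1\}^d$ leaves no $C_j$ monochromatic.*

This is 2-colorability of 3-uniform hypergraphs, also called monotone not-all-equal 3-SAT. It is NP-complete (Lovász, 1973; Garey & Johnson, 1979, problem SP4).[^1]

[^1]: Some statements also allow two-element sets. A pair $\{a,b\}$ can be replaced by $\{a,b,r\},\{a,b,s\},\{a,b,t\},\{r,s,t\}$ with new elements $r,s,t$. These four triples can be split exactly when $a$ and $b$ have different colors.

## 3 SOFTMAX EXACT-FIT IS NP-HARD

**Theorem 1** (Softmax hardness). *Fix any $d_{\mathrm K},d_{\mathrm V}\ge1$. Then* SOFTMAX-EXACT-FIT *is NP-hard, even when all $p_t\le2$ and all input entries belong to $\{-1,0,1\}$.*

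It suffices to treat $d_{\mathrm V}=1$. For larger $d_{\mathrm V}$, append zero rows to the targets. These are always fitted by zero rows of $W_{\mathrm V}$, so the answer does not change.

### 3.1 THE REDUCTION

Given $\phi$, let $F,L_1,\dots,L_d$ be the standard basis of $\mathbb R^{d+1}$, and put $D_j=\sum_{i\in C_j}L_i$. The dataset $\mathcal D_\phi$ is:

| Group | Sample $X_t$ | Target $Y_t$ | Count |
|---|---|---|---|
| 1 | $[F]$ | $2$ | $1$ |
| 2 | $[L_i,\ -L_i]$ | $(1,\,-1)$ | $d$ |
| 3 | $[D_j+F,\ D_j-F]$ | $(0,\,0)$ | $m$ |

It can be written down in polynomial time, and its input entries lie in $\{-1,0,1\}$.

### 3.2 SOUNDNESS

**Lemma 1** (Soundness). *If $\mathcal D_\phi$ has an exact fit, then $\phi$ is splittable.*

*Proof.* Apply averaging to each group. Group 1 gives $v(F)=2$. Group 2 puts $1$ between $v(L_i)$ and $-v(L_i)$, so $|v(L_i)|\ge1$. Group 3 puts $0$ between $v(D_j)-2$ and $v(D_j)+2$, so $|v(D_j)|\le2$.

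Color $i$ by the sign of $v(L_i)$. A monochromatic $C_j$ would have $|v(D_j)|=\sum_{i\in C_j}|v(L_i)|\ge3$, a contradiction. □

### 3.3 COMPLETENESS

**Lemma 2** (Completeness). *If $\phi$ is splittable, then $\mathcal D_\phi$ has an exact fit.*

*Proof.* Let the first rows of $W_{\mathrm Q}$ and $W_{\mathrm K}$ be linear forms $q$ and $k$, and let any other rows be zero. On an input $[w+u,\,w-u]$, the column belonging to the token $z$ has scores $q(w)k(z)\pm t$, where $t=q(u)k(z)$. Its weights are $e^{\pm t}/(e^t+e^{-t})$, so its output is

$$v(w)+v(u)\tanh\big(q(u)\,k(z)\big). \tag{2}$$

Take a coloring $x$ that splits $\phi$. Then each sum $\sigma_j=\sum_{i\in C_j}x_i$ is $1$ or $-1$. Choose $\lambda$ with $\tanh\lambda=1/\sqrt2$, and set:

| Vector | $v$ | $q$ | $k$ |
|---|---|---|---|
| $F$ | $2$ | $-\lambda$ | $0$ |
| $L_i$ | $\sqrt2\,x_i$ | $\lambda$ | $x_i$ |

Group 1 is fitted. By (2), the outputs in Group 2 at $z=\pm L_i$ are

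$$\sqrt2\,x_i\tanh(\pm\lambda x_i)=\pm x_i^2=\pm1.$$

In Group 3 both tokens have $k(z)=\sigma_j$, so both outputs are

$$\sqrt2\,\sigma_j+2\tanh(-\lambda\sigma_j)=\sqrt2\,\sigma_j-\sqrt2\,\sigma_j=0. \qquad\square$$

Lemmas 1 and 2 prove Theorem 1.

## 4 HARDMAX AND BOOLEAN INPUTS

**Theorem 2** (Boolean inputs). *Fix any $d_{\mathrm K},d_{\mathrm V}\ge1$. Both exact-fit problems are NP-hard, even when all $p_t\le2$ and all input entries belong to $\{0,1\}$. At $d_{\mathrm K}=1$,* HARDMAX-EXACT-FIT *is NP-complete.*

The hardmax assertions are Theorems 3 and 4 of Anonymous (2026). For softmax, Boolean inputs strengthen the original statement.

### 4.1 PROOF OF HARDNESS

Again take $d_{\mathrm V}=1$. Put $c=2$ for softmax and $c=1$ for hardmax. We replace $-F$ and $-L_i$ by new basis vectors $\bar F$ and $\bar L_i$, obtaining the dataset $\mathcal B_\phi$:

| Group | Sample $X_t$ | Target $Y_t$ | Count |
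|---|---|---|---|
| 1 | $[F]$ and $[\bar F]$ | $c$ and $-c$ | $2$ |
| 2 | $[L_i,\ \bar L_i]$ | $(1,\,-1)$ | $d$ |
| 3 | $[D_j+F,\ D_j+\bar F]$ | $(0,\,0)$ | $m$ |

**Soundness.** By Group 2, $v(L_i)$ is an endpoint of an interval containing $1$ and $-1$, so $|v(L_i)|\ge1$. Groups 1 and 3 give $|v(D_j)|\le c<3$. As in Lemma 1, the signs of the $v(L_i)$ split $\phi$.

**Completeness.** Let $v,q,k$ act on $\bar F,\bar L_i$ as they do on $-F,-L_i$. For softmax, the parameters and calculations of Lemma 2 apply unchanged. For hardmax, (2) holds with $\operatorname{sgn}$ in place of $\tanh$. Take $(v,q,k)=(1,-1,0)$ on $F$ and $(v,q,k)=(x_i,1,x_i)$ on $L_i$. Group 1 is fitted, Group 2 outputs $x_i\operatorname{sgn}(\pm x_i)=\pm1$, and Group 3 outputs $\sigma_j+\operatorname{sgn}(-\sigma_j)=0$.

### 4.2 MEMBERSHIP IN NP AT $d_{\mathrm K}=1$

Here we follow the argument of Anonymous (2026). Guess the signs of $k(a)$ and $q(a-b)$ for all tokens $a,b$ within each sample. These signs determine the hardmax weights, so the fitting equations become linear in $W_{\mathrm V}$. The sign conditions are homogeneous and linear in $W_{\mathrm Q},W_{\mathrm K}$, so scaling lets us replace $>0$ by $\ge1$ and $<0$ by $\le-1$. The guess can thus be checked by rational linear programming in polynomial time (Schrijver, 1986). This completes the proof of Theorem 2.

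## 5 APPROXIMATE FITTING IS NP-HARD

Soundness rests on the inequality $c<3$, and the slack in it absorbs errors. Let $E(\Theta)$ be the largest absolute error over all output entries of a dataset, and let $\mathcal L(\Theta)$ be the sum of the squared errors.

**Theorem 3** (Constant gaps). *Fix any $d_{\mathrm K},d_{\mathrm V}\ge1$. For each inequality below, it is NP-hard to distinguish datasets with an exact fit from datasets on which every $\Theta$ satisfies that inequality.*

| Head | Coordinate error | Total loss | Mean loss |
|---|---|---|---|
| Softmax ($c=2$) | $E\ge1/5$ | $\mathcal L\ge1/5$ | $\mathcal L/N\ge1/630$ |
| Hardmax ($c=1$) | $E\ge2/5$ | $\mathcal L\ge4/5$ | $\mathcal L/N\ge4/630$ |

*This holds with exactly two Boolean tokens per sample and integer targets in $[-c,c]$. The yes-instances have fits whose parameter entries lie in $[-c,c]$.*

For comparison, the softmax gaps of Anonymous (2026) are $10^{-3}$, $10^{-6}$, and $1/896\,000\,000$, with targets in $[0,5]$. Our hardmax targets span twice the range of the original ones, so those constants should be compared only after rescaling.

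Extra output rows can only add error, so we keep $d_{\mathrm V}=1$. The *block* of $C_j$ consists of six samples of $\mathcal B_\phi$: both samples of Group 1, the Group 2 samples for $i\in C_j$, and the Group 3 sample for $j$.

**Lemma 3** (Soundness with error). *Given any $\Theta$, color $i$ with $1$ if $v(L_i)\ge0$ and with $-1$ otherwise. The block of any monochromatic triple has largest error at least $(3-c)/5$ and total squared error at least $(3-c)^2/5$.*

*Proof.* Let $C_j$ be monochromatic. Within its block, let $\varepsilon$ be the largest absolute error in Group 1, $\varepsilon_i$ the largest in the Group 2 sample for $i$, and $\varepsilon'$ the largest in Group 3.

The value $v(L_i)$ is an endpoint of an interval containing a number at least $1-\varepsilon_i$ and a number at most $-1+\varepsilon_i$. Hence $|v(L_i)|\ge1-\varepsilon_i$. A Group 3 output is $v(D_j)$ plus a weighted average of $v(F)$ and $v(\bar F)$, both of which have magnitude at most $c+\varepsilon$. Therefore

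$$3-\sum_{i\in C_j}\varepsilon_i\ \le\ \sum_{i\in C_j}|v(L_i)|\ =\ |v(D_j)|\ \le\ c+\varepsilon+\varepsilon'.$$

So the absolute errors at five distinct entries sum to at least $3-c$. The first bound follows by taking the largest, and the second by Cauchy–Schwarz. □

*Proof of Theorem 3.* The fits of Section 4.1 handle the yes-instances, and their entries lie in $[-c,c]$ because $\lambda=\log(1+\sqrt2)<1$. If $\phi$ is not splittable, every coloring has a monochromatic triple, and Lemma 3 gives the bounds on $E$ and $\mathcal L$.

For the mean loss we use a theorem of Guruswami (2004): for every $\delta>0$, it is NP-hard to distinguish splittable instances of 3-SET-SPLITTING from those in which no coloring splits more than a $19/20+\delta$ fraction of the triples. With $\delta=1/420$, every coloring of a no-instance has at least $m/21$ monochromatic triples. Form the dataset by listing all $m$ blocks with repetitions kept, so that $N=6m$. Yes-instances still have exact fits. On no-instances Lemma 3 gives

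$$\frac{\mathcal L}{N}\ \ge\ \frac{1}{6m}\cdot\frac{m}{21}\cdot\frac{(3-c)^2}{5}\ =\ \frac{(3-c)^2}{630}.$$

Finally, turn each one-token sample $[a]\mapsto y$ into $[a,a]\mapsto(y,y)$. Both outputs equal $v(a)$, so exact fits and $N$ are preserved, and neither $E$ nor $\mathcal L$ decreases. □

**Causal attention.** Suppose a causal mask is applied and only the last output is supervised. The last token sees both positions, so the supervised outputs on $[b,a]$ and $[a,b]$ equal the first and second unmasked outputs on $[a,b]$. In each six-sample block, replace $[a,b]\mapsto(y_1,y_2)$ by the two samples $[b,a]\mapsto y_1$ and $[a,b]\mapsto y_2$, and replace $[a]\mapsto y$ by $[a,a]\mapsto y$. The errors are unchanged, and now $N=10m$. For either head, it is therefore NP-hard in this model to distinguish an exact fit from mean loss at least $(3-c)^2/1050$.

## 6 CONCLUDING REMARKS

The hardness of fitting a two-token head comes from a binary choice that averaging already contains: when two targets differ, either token may carry the larger value. Set splitting ties these choices together, and the form of softmax is needed only to exhibit a fit.

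**Other weighting rules.** Lemmas 1 and 3 hold even if the attention weights are chosen freely in every column of every sample. Enlarging the family of score functions therefore cannot remove the hardness, as long as the value map stays linear.

**Upper bounds.** We have not revisited the upper bounds for softmax in Anonymous (2026, Theorem 2). Our argument does not address the question, raised there, of whether SOFTMAX-EXACT-FIT belongs to NP.

## REPRODUCIBILITY STATEMENT

All datasets and fitting parameters are displayed in the text. The external results used are the NP-completeness of set splitting, polynomial-time linear programming (Section 4.2 only), and Guruswami's theorem (mean-loss gaps only). No result of Anonymous (2026) is assumed.

## AI USE STATEMENT

An AI system produced the proofs and the text of this paper. The proofs have not been checked in a proof assistant.
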